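\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\wb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\smallskip\noindent\textsl{Proof of #1.}}
\newcommand{\eop}{\hfill$\square$\par}

\begin{document}
\title{Partially linear models on nonnegatively curved manifolds:\\ a spectral criterion for root-$n$ estimation in any dimension}
\author{Claude}
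\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model $y=\bx\T\bb+g(t)+\varepsilon$, where $t$ lies in a complete Riemannian manifold carrying a probability measure $\mu$ of nonnegative Bakry--\'Emery Ricci curvature, and the law of $t$ has a bounded density with respect to $\mu$. The manifold and its dimension may change arbitrarily with the sample size $n$. The functions $g$ and $E(\bx|t)$ are bounded together with their gradients ($s=1$), or with their gradients and weighted Laplacians ($s=2$). Under moment conditions on the errors, we prove that $\bb$ can be estimated uniformly at the root-$n$ rate if and only if $\Lambda_n^s/\sqrt n$ stays away from zero. For independent errors, the classical normal limit can be attained uniformly if and only if $\Lambda_n^s/\sqrt n\to\infty$. Here $\Lambda_n$ is the $n$th Laplace eigenvalue when the mass is restricted to the most favorable half of the manifold. We also find the minimax risk for the least favorable known design, up to constants that do not depend on the manifold. The proofs rest on a geometric theorem: replacing one half by any other fixed proportion in $(0,1)$ changes all these eigenvalues by at most a dimension-free factor.
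\end{abstract}

\noindent{\em Key words and phrases:} Laplace eigenvalues, Minimax risk, Partially linear models, Ricci curvature, Riemannian manifolds.

\section{Introduction}

The partially linear model goes back to \cite{eng}. Its appeal is that the linear coefficient can be estimated at the parametric rate although the other component is nonparametric \cite{rob,sp}. This property is lost when the nonparametric covariate has too large a dimension. On a Euclidean cube of fixed dimension $d$, with functions of smoothness $s$, the boundary is $d=4s$; see \cite{dn} for the series estimator and \cite{rltv,rtlv} for higher order estimators and lower bounds.

Directions, rotations and shapes are covariates with values in a manifold. Gonz\'alez-Manteiga, Henry and Rodriguez \cite{ghr} brought the model to this setting by means of the kernel smoother of \cite{pel}, and gave the limit $\sqrt n(\wb-\bb)\to N(0,\sigma_\varepsilon^2\Sigma^{-1})$ for functions of class $C^2$. Robust and generalized versions followed in \cite{hr,sim}. The bandwidth conditions of \cite{ghr} can be met only if $d\le3$, and the limit shows no trace of the geometry, since a fixed manifold is Euclidean at small scales. To see how geometry limits inference, one needs statements that are uniform in the manifold and in its dimension.

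The closest results of this kind that we know concern other questions. Under nonnegative Bakry--\'Emery curvature, Milman \cite{mil} proved that the first eigenvalue determines the largest variance of a Lipschitz function up to universal constants, and \cite{fs,liu} compared higher eigenvalues with the first. Bizeul and Klartag \cite{bk} found minimax rates for Lipschitz regression under a class of log-concave designs on $\R^d$, for sample sizes subexponential in $d$.

Our purpose is to decide on exactly which nonnegatively curved manifolds the conclusion of \cite{ghr} can be attained, uniformly over functions with bounded gradient or with bounded gradient and Laplacian. The answer depends on one number, which we call the $n$th bulk eigenvalue. It is the same for all designs with bounded density. The main obstacle is that $\bb$ is common to all parts of the manifold, so a single easy region of fixed positive measure would suffice to estimate it. An impossibility proof must show that almost all of the manifold is hard at once. We prove that nonnegative curvature forces this homogeneity, at every frequency and with dimension-free constants.

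Section \ref{est} describes the estimators and the bulk eigenvalues. Section \ref{asy} states the criterion, the minimax risk and the geometric theorem. Section \ref{exa} contains examples. All the theorems are proved in the Appendix.

\section{Estimators}\label{est}

\subsection{Model and estimators}

We observe $n$ independent copies of $(y,\bx,t)\in\R\times\R^p\times M$, where
\begin{equation}\label{model}
y=\bx\T\bb+g(t)+\varepsilon,\qquad x_j=\phi_j(t)+\eta_j,\quad 1\le j\le p .
\end{equation}
The law of $t$ is called the design and is denoted by $\nu$.

Both estimators are built from a Borel set $A\subset M$ and a finite dimensional space $W$ of functions on $A$. The first is least squares on $\bx$ and $W$, using the observations with $t_i\in A$. Let $Q$ be the orthogonal projection of $\R^n$ onto the vectors $u$ such that $u_i=0$ when $t_i\notin A$ and $\sum_{t_i\in A}u_iw(t_i)=0$ for all $w\in W$. If $\bX$ has rows $\bx_i\T$ and $\mathbf y=(y_i)$, put
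\begin{equation}\label{ls}
\wb=(\bX\T Q\bX)^{-1}\bX\T Q\,\mathbf y .
\end{equation}
This is a trimmed version of the series estimator of \cite{dn}. It does not use $\nu$.

The second estimator has the form introduced in \cite{rltv} and requires $\nu$. Extend the functions in $W$ by zero, and let $\Pi(t,t')$ be the kernel of the orthogonal projection $\Pi$ of $L^2(\nu)$ onto $W$. For variables $u,z$ define
$$
U(u,z)=\frac1n\sum_{i}1_A(t_i)u_iz_i\T-\frac1{n(n-1)}\sum_{i\ne j}\Pi(t_i,t_j)u_iz_j\T .
$$
Let $\widetilde{\bb}$ be the point of $[-1,1]^p$ nearest to $U(\bx,\bx)^{-1}U(\bx,y)$. Either estimator is set to zero if its matrix is singular. The geometry enters through the choice of $A$ and $W$, made in (\ref{approx}).

\subsection{Eigenvalues on Riemannian manifolds}

\subsubsection{Preliminaries}\label{prel}

Let $M$ be a complete, connected, oriented Riemannian manifold without boundary, of any dimension $d$. Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure, with $V$ smooth and
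\begin{equation}\label{cd}
\Ric+\Hess V\ge0 .
\end{equation}
Spheres, flat tori, Grassmannians and compact Lie groups with bi-invariant metrics qualify with their normalized volume. So do cylinders with a Gaussian weight along the axis, and $\R^d$ with a smooth positive log-concave density.

Integrals and the norm $\|\cdot\|_2$ refer to $\mu$ unless another measure is shown. Put $L=-\Delta+\nabla V\cdot\nabla$ and $\En(f)=\int|\nabla f|^2$, and let $H^1$ be the space of $f\in L^2(\mu)$ with $\En(f)<\infty$. The operator $L$ is essentially self-adjoint on $C_c^\infty(M)$, and $P_\tau=e^{-\tau L}$ is a symmetric Markov semigroup. Condition (\ref{cd}) has the following standard consequences \cite{bgl}:
\begin{equation}\label{be}
|\nabla P_\tau f|\le P_\tau|\nabla f|,\qquad |\nabla P_\tau f|^2\le\frac{P_\tau (f^2)}{2\tau},\qquad \int|\Hess u|^2\le\int(Lu)^2 .
\end{equation}
They hold, respectively, for bounded Lipschitz $f$, bounded Borel $f$, and $u\in C_c^\infty(M)$. The resolvent $R_\tau=(1+\tau L)^{-1}=\int_0^\infty e^{-r}P_{r\tau}\,dr$ therefore satisfies
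\begin{equation}\label{res}
|R_\tau Z|\le1,\qquad \tau|\nabla R_\tau Z|^2\le2,\qquad \tau|LR_\tau Z|\le2
\end{equation}
for every $Z:M\to\R^m$ with $|Z|\le1$. For vector valued maps, squared gradients and energies are summed over the coordinates.

We also use Milman's theorem \cite[Theorems 1.5 and 1.8]{mil}: under (\ref{cd}), the spectral gap $\lambda_1$ of $L$ is positive, and there is a $1$-Lipschitz function $f_0$ with
\begin{equation}\label{milman}
\var_\mu f_0\ge c_0/\lambda_1 ,
\end{equation}
where $c_0>0$ is universal. By truncation we may take $f_0$ bounded. (On the circle $V$ is constant and the statement is elementary.)

\subsubsection{The bulk eigenvalues}

For a Borel set $A$ of positive measure and an integer $k\ge1$, define
$$
\lambda_k(A)=\inf_{\substack{Y\subset H^1\\ \dim Y=k+1}}\ \sup_{0\ne f\in Y}\frac{\int_M|\nabla f|^2}{\int_Af^2},
\qquad\qquad
\Lambda_k=\sup_{\mu(A)\ge1/2}\lambda_k(A),
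$$
where a ratio with zero denominator is infinite. The $\lambda_k(M)$ are the usual min-max values of $L$, and $0<\lambda_1\le\lambda_k(M)\le\lambda_k(A)<\infty$. We call $\Lambda_k$ the $k$th \emph{bulk eigenvalue}. It disregards eigenfunctions that live on sets of small measure.

\section{Asymptotic behavior}\label{asy}

Fix $p\ge1$, $B\ge16$ and $s\in\{1,2\}$. Let $\F_1$ be the class of $1$-Lipschitz functions with $|f|\le1$, and let $\F_2$ be the class of $f\in\F_1\cap C^2(M)$ with $|Lf|\le1$. We use the following conditions.

\begin{enumerate}
\item[$H1.$] The pair $(M,\mu)$ is as in Section \ref{prel}.
\item[$H2.$] The design satisfies $\nu\le B\mu$.
\item[$H3.$] The functions $g,\phi_1,\dots,\phi_p$ belong to $\F_s$, and $\bb\in[-1,1]^p$.
\item[$H4.$] $E(\bet|t)=0$, $E(\varepsilon|\bx,t)=0$, $E(\eta_j^4|t)\le B$, $E(\varepsilon^4|\bx,t)\le B$ and $E(\bet\bet\T|t)\ge I/B$.
\item[$H5.$] The variables $t,\bet,\varepsilon$ are independent, and $\sigma_\varepsilon^2=\var\varepsilon\ge1/B$. We write $\Sigma=E(\bet\bet\T)$.
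\end{enumerate}
Let $\PP(\nu)$ be the set of laws (\ref{model}) with design $\nu$ that satisfy $H3$ and $H4$, and let $\PP_0(\nu)$ be the subset that also satisfies $H5$. An asymptotic statement holds \emph{uniformly} over a sequence of classes if it holds along every sequence of laws taken from them.

\head{Remark \ref{asy}.1.} No bound on the dimension, the volume, the diameter or the injectivity radius is assumed. The design density need not be smooth or bounded below.

\head{Theorem \ref{asy}.1.} {\sl Let $(M_n,\mu_n,\nu_n)$ be any sequence satisfying $H1$ and $H2$, and let $\Lambda_n$ be the $n$th bulk eigenvalue of $(M_n,\mu_n)$.
\begin{enumerate}
\item[(a)] There are estimators with $\sqrt n(\wb-\bb)=O_P(1)$ uniformly over $\PP(\nu_n)$ if and only if
$$\liminf_{n\to\infty}\Lambda_n^s/\sqrt n>0 .$$
\item[(b)] There are estimators with $\sqrt n\,\sigma_\varepsilon^{-1}\Sigma^{1/2}(\wb-\bb)\to N(0,I)$ in distribution, uniformly over $\PP_0(\nu_n)$, if and only if
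$$\Lambda_n^s/\sqrt n\to\infty .$$
\end{enumerate}
In both cases one can use (\ref{ls}), with $A$ and $W$ not depending on $\nu_n$. Both conditions remain necessary if $\nu_n$ is known and the errors are Gaussian and satisfy $H5$.}

\medskip
The next result also covers the manifolds on which the root-$n$ rate is out of reach. Put
$$
\mathcal R_n(\nu)=\inf_{\wb}\sup_{P\in\PP(\nu)}E_P|\wb-\bb|^2,\qquad
r_n^2=\min\Big\{1,\ \frac1n+\min_{k\ge1}\Big(\frac k{n^2}+\frac1{\Lambda_k^{2s}}\Big)\Big\},
$$
where the infimum is over all estimators, which may depend on $\nu$.

\head{Theorem \ref{asy}.2.} {\sl There are $c,C>0$, depending only on $p$ and $B$, such that under $H1$ and for all $n\ge2$,
$$
c\,r_n^2\le\sup_{\nu\le B\mu}\mathcal R_n(\nu)\le C\,r_n^2 .
$$
The upper bound is attained by $\widetilde{\bb}$.}

\medskip
Both theorems depend on the following geometric result. For $\Phi:M\to\R^m$, write $G_\Phi=\int\Phi\Phi\T$.

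\head{Theorem \ref{asy}.3.} {\sl For each $\alpha\in(0,1/2]$ there is $C_\alpha$, depending only on $\alpha$, such that under $H1$ and for all $k\ge1$, $\Lambda_k$ is finite and the following hold.
\begin{enumerate}
\item[(i)] Some set $A$ with $\mu(A)\ge1-\alpha$ has $\lambda_k(A)\ge\Lambda_k/C_\alpha$.
\item[(ii)] Every set $A$ with $\mu(A)\ge\alpha$ has $\lambda_{\lceil k/\alpha\rceil}(A)\le C_\alpha\Lambda_k$. In particular, $\Lambda_{\lceil k/\alpha\rceil}\le C_\alpha\Lambda_k$.
\item[(iii)] For some $m$ there is a smooth map $\Phi:M\to\R^m$ with
$$|\Phi|\le1,\qquad \|1-|\Phi|^2\|_2\le\alpha,\qquad G_\Phi\le\alpha I/k,\qquad \En(\Phi)\le C_\alpha\Lambda_k .$$
\item[(iv)] Conversely, $\Lambda_k\le C_\alpha\lambda$ whenever $\lambda\ge\lambda_1$ and some $\Phi\in H^1(M;\R^m)$ satisfies
\begin{equation}\label{seed}
|\Phi|\le1,\qquad \int|\Phi|^2\ge\alpha,\qquad G_\Phi\le I/k,\qquad \En(\Phi)\le\lambda .
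\end{equation}
\end{enumerate}}

\head{Remark \ref{asy}.2.} By Theorem \ref{asy}.1, if root-$n$ estimation is possible for one sequence of known designs satisfying $H2$, then it is possible for all of them, and without knowledge of the design.

\head{Remark \ref{asy}.3.} Below the root-$n$ threshold, Theorem \ref{asy}.2 concerns the least favorable known design. We do not determine the risk for an unknown design in that range. The class $\F_2$ bounds the Laplacian and not the full Hessian. The choice of $A$ and $W$ uses $(M,\mu)$, and we make no claim about its computational cost.

\section{Examples}\label{exa}

\subsection{A fixed manifold}

If $(M,\mu)$ is fixed, then $\Lambda_k\asymp k^{2/d}$, with constants depending on $(M,\mu)$. For the lower bound, apply Weyl's law to the Neumann problem on a smooth compact domain of measure at least $1/2$. For the upper bound, divide a small coordinate cube into between $k$ and $2^dk$ equal cubes, and apply Theorem \ref{asy}.3(iv) to the map whose coordinates are bumps on these cubes.

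Thus, for $s=2$, the limit in \cite{ghr} is uniformly attainable exactly when $d\le7$, and the root-$n$ rate exactly when $d\le8$. Also $r_n^2\asymp n^{-1}+n^{-8s/(4s+d)}$, the Euclidean rate of \cite{rltv,rtlv}. The ordinary eigenvalues would give a wrong criterion. For the standard Gaussian measure on $\R^5$, we have $\lambda_n(M)^2\asymp n^{2/5}=o(\sqrt n)$, whereas $\Lambda_n^2\asymp n^{4/5}$.

\subsection{Homogeneous spaces}

Let $M$ be compact and homogeneous with $\Ric\ge0$, and let $\mu$ be the normalized volume. Take an orthonormal basis $e_1,\dots,e_m$ of the eigenfunctions with eigenvalue at most $\lambda_k(M)$. Then $m>k$, and $\Phi=(e_1,\dots,e_m)/\sqrt m$ has $|\Phi|=1$ by homogeneity. Theorem \ref{asy}.3(iv) gives
$$\lambda_k(M)\le\Lambda_k\le C\lambda_k(M)$$
with $C$ universal, so the criterion can be read from the ordinary spectrum.

\smallskip\noindent\textbf{Torus case.} For a product of any number of circles, with radii $\rho_{nj}$, the normal limit is uniformly attainable if and only if, for every $K$ and all large $n$, the ellipsoid $\sum_jz_j^2/\rho_{nj}^2\le Kn^{1/(2s)}$ contains at most $n$ integer points.

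\smallskip\noindent\textbf{Sphere case.} On the unit sphere $S^d$, $\lambda_n(M)=\ell(\ell+d-1)$, where $\ell\ge1$ is no larger than the first integer $l$ with $\binom{d+l}{l}>n$. Hence $\lambda_n(M)\asymp d$ if $d\ge n^{1/8}$, and $\lambda_n(M)=O(n^{1/9+1/8})=o(n^{1/4})$ if $9\le d\le n^{1/8}$. For $s=2$ and $d_n\ge9$, the normal limit is therefore uniformly attainable if and only if $d_n/n^{1/4}\to\infty$.

\subsection{The curvature condition}

Theorem \ref{asy}.1 fails without (\ref{cd}). Join $n^2$ equal three-dimensional spheres by thin necks, with total diameter at most $1/n$, and let $\mu_n$ be the normalized volume. For large $n$, every set of measure $1/2$ covers a quarter of each of $n+1$ spheres. So $\Lambda_n$ is as small as we wish if the necks are thin enough. Yet the functions in $\F_1$ oscillate by at most $1/n$, and least squares with an intercept has the normal limit.

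\appendix
\section{Appendix}\label{app}

For matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm. Constants $C$ are universal up to the end of the proof of Theorem \ref{asy}.3, and afterwards may depend on $p$ and $B$. Dependence on $\alpha$ is always shown. Since an operator and its adjoint have the same norm,
\begin{equation}\label{bessel}
G_\Phi\le I/k\quad\Longleftrightarrow\quad\Big|\int f\Phi\Big|^2\le\|f\|_2^2/k\ \text{ for all }f\in L^2(\mu).
\end{equation}

The first lemma supplies the spaces $W$. The weight in its second part is modeled on the change of density of Lewis \cite{lew}.

\head{Lemma A.1.} {\sl Let $\mu(A)>0$ and $\lambda=\lambda_k(A)$.
\begin{enumerate}
\item[(a)] There is a space $W$ of dimension at most $k$ with $\inf_{w\in W}\int_A(f-w)^2\le\En(f)/\lambda$ for all $f\in H^1$.
\item[(b)] For $\alpha\in(0,1)$ there are $A'\subset A$ with $\mu(A\setminus A')\le5\alpha$ and a space $W'$ of dimension at most $2k$ such that $\inf_{w\in W'}\int_{A'}(f-w)^2\le4(\alpha\lambda)^{-2}\|(1+L)f\|_2^2$ for all $f$ in the domain of $L$.
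\end{enumerate}}

\pf{Lemma A.1} (a) Since $\lambda_1>0$, the form $\En(f)+\int_Af^2$ is the square of a Hilbert norm on $H^1$. In this Hilbert space, let $W$ be the spectral subspace for $(1/(1+\lambda),1]$ of the operator representing $\int_Af^2$. Every nonzero $f\in W$ has $\En(f)<\lambda\int_Af^2$, so $\dim W\le k$. The decomposition $f=w+f'$ along $W$ and its complement is orthogonal for both $\En$ and $\int_A$. Hence $\lambda\int_Af'^2\le\En(f')\le\En(f)$.

We record a consequence. Let $D\subset A$ and $\Psi\in H^1(M;\R^m)$. Projecting each coordinate of $\Psi$ on $W$ in $L^2(D)$ gives
\begin{equation}\label{kyfan}
\int_D|\Psi|^2\le\Big(\text{sum of the $k$ largest eigenvalues of }\int_D\Psi\Psi\T\Big)+\frac{\En(\Psi)}{\lambda_k(A)} .
\end{equation}

(b) Take a compact $D\subset A$ with $\mu(A\setminus D)\le\alpha$. Put $T=\alpha\lambda(1+L)^{-1}$ and $\vartheta(\sigma)=\min\{1,(\sigma-1)_+\}$. By Rellich's theorem, $1_DT$ is compact on $L^2(\mu)$. For a weight $0\le q\le1_D$, let $(\sigma_j,h_j)$ be the eigenvalues and orthonormal eigenfunctions of the compact operator $TqT$. Let $\Phi_q$ be the map with coordinates
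$$\Big(\frac{\alpha\,\vartheta(\sigma_j)}{k\,\sigma_j}\Big)^{1/2}Th_j,\qquad \sigma_j>1 .$$

The weights form a convex set, compact and metrizable in the weak topology of $L^2(\mu)$. If they converge weakly, the operators $TqT$ converge in norm. So do the operators $N_q$ obtained by applying the function $\vartheta(\sigma)/\sigma$ to $TqT$. These have bounded rank, because $TqT\le T1_DT$, and so they converge in trace norm. Since $\int u|\Phi_q|^2=(\alpha/k)\tr(uTN_qT)$ for bounded $u$, the functions $|\Phi_q|^2$ converge in $L^1$. By the Schauder--Tychonoff theorem there is a weight with
$$q=1_D/(1+|\Phi_q|^2).$$

Write $\Phi=\Phi_q$ and $\Psi=\Phi/\sqrt{1+|\Phi|^2}$. Then $\int_D\Psi\Psi\T=\int q\,\Phi\Phi\T$ is diagonal, with entries $\alpha\vartheta(\sigma_j)/k$. Its trace is
$$
\kappa:=\frac\alpha k\sum_j\vartheta(\sigma_j)=\int_D|\Psi|^2=\int_D(1-q)\le1 .
$$
As $\|LTh_j\|_2\le\alpha\lambda$, we get $\|L\Phi\|_2\le\alpha\lambda$. The Jacobian of $z\mapsto z/\sqrt{1+|z|^2}$ is symmetric and lies between $0$ and $I$. Therefore $|\nabla\Psi|^2\le\langle\nabla\Psi,\nabla\Phi\rangle$, and
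$$\En(\Psi)\le\int\Psi\cdot L\Phi\le\alpha\lambda .$$
Now (\ref{kyfan}) gives $\kappa\le2\alpha$. So $A'=\{q\ge1/2\}$ has $\mu(D\setminus A')\le4\alpha$, and at most $2k$ of the $\sigma_j$ are at least $2$. Let $W'$ be the span of the corresponding $Th_j$. If $f=Th$ and $h'$ is the component of $h$ orthogonal to these $h_j$, then
$\int_{A'}(Th')^2\le2\langle h',TqTh'\rangle\le4\|h\|_2^2$.\eop

\medskip
For Theorem \ref{asy}.3 we use the functional
$$
J_{k,\tau}(\Phi)=2\tau\En(\Phi)+\int(1-|\Phi|^2)^2+k\|G_\Phi\|^2 .
$$
Let $j_k(\tau,m)$ be its infimum over $H^1(M;\R^m)$, and let $j_k(\tau)=\inf_mj_k(\tau,m)\in[0,1]$. The first two terms form the Ginzburg--Landau energy, which is used for eigenvalue optimization in \cite{ks}. The third forces $\Phi$ to spread over about $k$ directions. The next lemma combines a Pohozaev identity with Bochner's inequality. It shows that a minimizer with small gradient term has almost constant length.

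\head{Lemma A.2.} {\sl The infimum $j_k(\tau,m)$ is attained at a smooth map with $|\Phi|\le1$. Write $a=|\Phi|^2$, $G=G_\Phi$, $Y=\tau L\Phi$ and $\gamma=\tau\En(\Phi)$. Then
\begin{gather}
G\le I/k,\qquad \|Y\|_2^2\le\gamma,\qquad k\,\Phi\T G\Phi=a(1-a)-\Phi\cdot Y,\label{gl1}\\
\var_\mu(a^2)\le C\gamma .\label{gl2}
\end{gather}}

\pf{Lemma A.2} Replacing $\Phi$ by $\Phi/\max(1,|\Phi|)$ increases none of the three terms. A minimizing sequence bounded by $1$ has a subsequence converging weakly in $H^1$ and almost everywhere, and its limit is a minimizer. It satisfies
\begin{equation}\label{el}
Y=(1-a)\Phi-kG\Phi ,
\end{equation}
so it is smooth and belongs to the domain of $L$. The identity in (\ref{gl1}) follows.

Let $z$ be a unit eigenvector of $G$ with eigenvalue $\sigma$, and let $f=z\cdot\Phi$. Then $\|f\|_2^2=\sigma$, and (\ref{el}) gives $0\le\tau\En(f)\le\sigma-k\sigma^2$. Hence $G\le I/k$. Differentiating (\ref{el}) and using $G\ge0$,
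$$
\|Y\|_2^2=\tau\int\langle\nabla\Phi,\nabla Y\rangle\le\tau\int\Big((1-a)|\nabla\Phi|^2-\tfrac12|\nabla a|^2\Big)\le\gamma .
$$
Moreover $|Y|\le1$ by (\ref{el}), and $\Phi=R_\tau(\Phi+Y)$. So (\ref{res}) gives $\tau|\nabla\Phi|^2\le8$, and hence $\|\tau|\nabla\Phi|^2\|_2^2\le8\gamma$.

Let $u\in C_c^\infty(M)$. Multiply (\ref{el}) by the derivative of $\Phi$ along $\nabla u$ and integrate by parts:
$$
\tau\int\sum_j\Hess u(\nabla\Phi_j,\nabla\Phi_j)+\frac\tau2\int|\nabla\Phi|^2Lu=\int\Big(\frac a2-\frac{a^2}4-\frac k2\Phi\T G\Phi\Big)Lu .
$$
By (\ref{gl1}), the bracket on the right equals $a^2/4+\Phi\cdot Y/2$. The sum on the left is at most $|\Hess u|\,|\nabla\Phi|^2$ in absolute value. The last inequality in (\ref{be}) thus gives $|\int a^2Lu|\le C\sqrt\gamma\,\|Lu\|_2$. The functions $Lu$ are dense among the centered functions of $L^2(\mu)$, and (\ref{gl2}) follows.\eop

\medskip
The next lemma is the central step. Once $j_k$ falls below $1$, it drops almost to $0$ within a bounded range of scales. The modulation in the proof is related to the sum rules of \cite{hs}.

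\head{Lemma A.3.} {\sl For each $\delta\in(0,1)$ there is $c(\delta)>0$, depending only on $\delta$, such that if $\tau\le1/\lambda_1$ and $j_k(\tau)\le1-\delta$, then $j_k(c(\delta)\tau)\le\delta$.}

\pf{Lemma A.3} \emph{Step 1: choice of a scale.} Take $m_0$ with $j_k(\tau,m_0)\le1-\delta/2$. Let $\theta\le1/2$ be chosen later, and put $\tau_l=\theta^l\tau$ and $J_l=j_k(\tau_l,2^lm_0)$. The $J_l$ are nonincreasing and lie in $[0,1]$. Hence $J_l-J_{l+1}\le\theta$ for some $1\le l\le\lceil1/\theta\rceil$.

Let $\Phi$ be the minimizer for $J_l$, with the notation of Lemma A.2. Using $\Phi$ as a competitor for $J_{l+1}$ gives $2(1-\theta)\gamma\le\theta$, so $\gamma\le\theta$. Put $\bar a=\|a\|_2$. Since $|a-\bar a|^2\le|a^2-\bar a^2|$ and $1-2\bar a\le\int(1-a)^2\le1-\delta/2$, we get from (\ref{gl2})
\begin{equation}\label{abar}
\|a-\bar a\|_2\le C\theta^{1/4},\qquad \bar a\ge\delta/4 .
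\end{equation}

\emph{Step 2: modulation.} Let $\psi=P_rf_0$, with $f_0$ as in (\ref{milman}) and $r=c_0/(4\lambda_1)$. By the spectral theorem, $\|\psi-f_0\|_2^2\le r$ and $\|L\psi\|_2^2\le1/r$. In particular $\var_\mu\psi\ge r$. With $\chi=|\nabla\psi|^2$, (\ref{be}) and the Poincar\'e inequality give
$$0\le\chi\le1,\qquad\int\chi\ge c_0/4,\qquad \tau_l\|L\psi\|_2^2\le C\theta .$$
For a bounded complex function $h$ write $G[h]=\int h\,\Phi\Phi\T$, so that
\begin{equation}\label{hsn}
\|G[h]\|^2=\iint\big(\Phi(t)\cdot\Phi(t')\big)^2h(t)\overline{h(t')}\,d\mu(t)\,d\mu(t').
\end{equation}
Let $\omega=\tau_l^{-1/2}$ and $\Phi'=(\Phi\cos(\omega\psi/2),\ \Phi\sin(\omega\psi/2))$. Then
$$|\Phi'|=|\Phi|,\qquad \En(\Phi')\le\En(\Phi)+\omega^2/4,\qquad 2\|G_{\Phi'}\|^2=\|G\|^2+\|G[e^{i\omega\psi}]\|^2 .$$
Using $\Phi'$ as a competitor for $J_{l+1}$, we obtain
\begin{equation}\label{stab}
k\|G\|^2-k\|G[e^{i\omega\psi}]\|^2\le3\theta .
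\end{equation}

\emph{Step 3: oscillation.} Let $\dot\Phi$ be the derivative of $\Phi$ along $\nabla\psi$. The function $\psi$ is in the domain of $L$ and the entries of $e^{i\omega\psi}\Phi\Phi\T$ are in $H^1$. So we may integrate by parts:
$$
i\omega\,G[\chi e^{i\omega\psi}]=\int e^{i\omega\psi}\big((L\psi)\Phi\Phi\T-\dot\Phi\Phi\T-\Phi\dot\Phi\T\big).
$$
By (\ref{bessel}), $\|\int Z\Phi\T\|\le\|Z\|_2/\sqrt k$ for vector valued $Z$. Hence
$$\sqrt k\,\|G[\chi e^{i\omega\psi}]\|\le\sqrt{\tau_l}\,\|L\psi\|_2+2\sqrt\gamma\le C\sqrt\theta .$$
For $h=(1-\chi)e^{i\omega\psi}$ we have $|h(t)\overline{h(t')}|\le1-\chi(t)$, and (\ref{hsn}) gives
$$\|G[(1-\chi)e^{i\omega\psi}]\|^2\le\|G\|^2-\int\chi\,\Phi\T G\Phi .$$
Since $k\|G\|^2\le1$, these two bounds and (\ref{stab}) imply $k\int\chi\,\Phi\T G\Phi\le C\sqrt\theta$. By (\ref{gl1}), $\int\chi\,a(1-a)\le C\sqrt\theta$. Then (\ref{abar}) gives $\bar a(1-\bar a)\le C\theta^{1/4}$, and so $1-\bar a\le C\theta^{1/4}/\delta$.

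Finally, integrating the identity in (\ref{gl1}) gives $k\|G\|^2=\int a(1-a)-\gamma$. Therefore
$$J_l=\gamma+\int(1-a)\le\theta+1-\bar a^2\le C\theta^{1/4}/\delta .$$
Choose $\theta$ so that this is at most $\delta$, and take $c(\delta)=\theta^{\lceil1/\theta\rceil}$.\eop

\head{Lemma A.4.} {\sl Let $\alpha\in(0,1/2]$, and suppose that $\lambda_k(A)<\lambda$ whenever $\mu(A)\ge1-\alpha$. Then some $\Phi$ satisfies (\ref{seed}) with $\alpha/200$ and $128\lambda$ in place of $\alpha$ and $\lambda$.}

\pf{Lemma A.4} Let $\mathcal A$ be the set of functions $|\Phi|^2$, where $\Phi\in H^1(M;\R^m)$ for some $m$, $\|\Phi\|_2\le1$, $G_\Phi\le I/k$ and $\En(\Phi)\le128\lambda$. Concatenating maps and using (\ref{bessel}) shows that $\mathcal A$ is convex. We claim that if $\mu(A^c)\le\alpha/3$, then some $a\in\mathcal A$ has $\int_Aa\ge1/96$.

Put $P=P_{1/\lambda}$, $A_0=A$ and $A_{l+1}=A_l\cap\{P1_{A_l}\ge1/4\}$. On $A_l\setminus A_{l+1}$ we have $P1_{A_l^c}>3/4$ and $P1_{A_{l+1}}<1/4$. By symmetry of $P$, the quantity $\int_{A_l}P1_{A_l^c}$ therefore decreases at each step by at least $\mu(A_l\setminus A_{l+1})/2$. It is at most $\mu(A^c)$ for $l=0$. So $D=\bigcap A_l$ has $\mu(D^c)\le3\mu(A^c)\le\alpha$, and $h=P1_D$ satisfies $h\ge1/4$ on $D$. By (\ref{be}), $|\nabla h|^2\le\lambda h/2$.

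By hypothesis there is a space of dimension $k+1$ on which $\En(f)\le\lambda\int_Df^2$ and restriction to $D$ is injective. For $f$ in this space, the inequality $f(t')^2\le2f(t)^2+2(f(t)-f(t'))^2$ gives
$$
\int hf^2=\int_DP(f^2)\le2\int_Df^2+4\langle f,(1-P)f\rangle\le6\int_Df^2 .
$$
Thus $u=hf$ satisfies
$$\tfrac1{16}\int_Df^2\le\int_Au^2\le\|u\|_2^2\le6\int_Df^2,\qquad \En(u)\le2\En(f)+\lambda\int hf^2\le8\lambda\int_Df^2 .$$
An orthonormal basis of these functions $u$, divided by $\sqrt{k+1}$, proves the claim.

For $0\le q\le1$ and $a\in\mathcal A$, put $F(q,a)=\int(qa+1-q)$. If $\int(1-q)\ge\alpha/6$, then $F(q,0)\ge\alpha/6$. Otherwise the claim applies to $\{q\ge1/2\}$ and gives $F(q,a)\ge1/192$ for some $a$. The weights $q$ form a weak-$*$ compact convex set, and $F$ is affine in each variable and continuous in $q$. By the minimax theorem \cite{fan},
$$\sup_{a\in\mathcal A}\int\min(a,1)=\sup_a\min_qF=\min_q\sup_aF\ge\alpha/192 .$$
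Take an almost optimal $\Phi$ and replace it by $\Phi/\max(1,|\Phi|)$.\eop

\medskip
\pf{Theorem \ref{asy}.3} Let $K=\lceil k/\alpha\rceil$. Suppose that $\Phi$ satisfies (\ref{seed}) with $\lambda\ge\lambda_1$ and with $\alpha'=\alpha/200$ in place of $\alpha$. Put $b=\int|\Phi|^2$, $u=k/(2K)\ge\alpha/4$ and $\tau=\alpha'/(4\lambda)\le1/\lambda_1$. Since $\|G_\Phi\|^2\le b/k$,
$$
J_{K,\tau}(\sqrt u\,\Phi)\le2\tau u\lambda+1-2ub+u^2b+Ku^2b/k\le1-u\alpha'/2\le1-\alpha^2/1600 .
$$
By Lemmas A.3 and A.2, for $\tau'=c_\alpha/\lambda$ there is a smooth map $\Psi$ with
\begin{equation}\label{good}
|\Psi|\le1,\qquad G_\Psi\le I/K,\qquad J_{K,\tau'}(\Psi)\le\alpha^2/9 .
\end{equation}
Let $\mu(A)\ge\alpha$. Then $\int_A|\Psi|^2\ge2\alpha/3$, while the $K$ largest eigenvalues of $\int_A\Psi\Psi\T$ have sum at most $\sqrt K\|G_\Psi\|\le\alpha/3$. By (\ref{kyfan}),
\begin{equation}\label{upper}
\lambda_K(A)\le3\En(\Psi)/\alpha\le1/\tau'=\lambda/c_\alpha .
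\end{equation}
This proves (iv). Applying (iv) to the constant map $(2k)^{-1/2}$, with $\alpha=1/(2k)$, shows that $\Lambda_k<\infty$.

Now put $\Lambda'=\sup_{\mu(A)\ge1-\alpha}\lambda_k(A)$, so that $\lambda_1\le\Lambda'\le\Lambda_k$. Lemma A.4, applied with $2\Lambda'$, shows that (\ref{good}) and (\ref{upper}) hold with $\lambda=256\Lambda'$. Then (\ref{good}) gives (iii), and (\ref{upper}) gives (ii). It also gives $\Lambda_k\le256\Lambda'/c_\alpha$, which implies (i).\eop

\medskip
Theorem \ref{asy}.3(i) and Lemma A.1, both applied with $\alpha/6$, provide for every $k\ge1$ and $\alpha\in(0,1/2]$ a set $A$ and a space $W$ with
\begin{equation}\label{approx}
\mu(A^c)\le\alpha,\qquad\dim W\le2k,\qquad\rho^2:=\sup_{f\in\F_s}\inf_{w\in W}\int_A(f-w)^2\le C_\alpha\Lambda_k^{-s}.
\end{equation}

The lower bounds need a random function whose variance is constant on almost all of $M$. We regularize a bounded function by the heat flow, a device of Ledoux \cite{led} that is also used in \cite{bk}. From now on, $\xi$ and $\zeta$ are independent standard normal vectors in $\R^m$ whenever they appear under an expectation.

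\head{Lemma A.5.} {\sl For $k\ge1$ and $\alpha\in(0,1/2]$ there are an integer $m$, a set $\Omega$ with $\mu(\Omega^c)\le\alpha$, and functions $f_\xi$, $\xi\in\R^m$, such that
$$
f_{-\xi}=-f_\xi,\qquad|f_\xi|\le1,\qquad Ef_\xi(t)^2=\tfrac1{16}\ \text{ on }\Omega,\qquad\|f_\xi-f_\zeta\|_2^2\le\frac\alpha k|\xi-\zeta|^2 .
$$
Moreover $bf_\xi\in\F_s$ for all $\xi$ whenever $b^2\le c_\alpha\min(1,\Lambda_k^{-s})$.}

\pf{Lemma A.5} Take $\Phi$ from Theorem \ref{asy}.3(iii) with $\alpha'=\alpha/20$, and put $\tau=\alpha'^2/(C_{\alpha'}\Lambda_k)$. Define
$$u_\xi=R_\tau\sin(\xi\cdot\Phi),\qquad v(t)=Eu_\xi(t)^2 .$$
These functions are smooth, since by elliptic regularity the local derivatives of $u_\xi$ grow at most polynomially in $|\xi|$. As $R_\tau$ is a contraction, $\|u_\xi-u_\zeta\|_2^2\le\alpha|\xi-\zeta|^2/k$.

By the spectral theorem, $E\|u_\xi-\sin(\xi\cdot\Phi)\|_2^2\le\tau\En(\Phi)\le\alpha'^2$. Also $E\sin^2(\xi\cdot\Phi)=(1-e^{-2|\Phi|^2})/2$. Hence $\|v-(1-e^{-2})/2\|_2\le3\alpha'$. By Chebyshev's inequality, $\Omega=\{v\ge1/4\}$ has $\mu(\Omega^c)\le300\alpha'^2\le\alpha$.

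Fix a smooth $h:[0,1]\to[0,1]$ with $h(z)=1/(4\sqrt z)$ for $z\ge1/4$, and put $f_\xi=h(v)u_\xi$. The four displayed properties hold. From (\ref{res}) and $Lv=2E(u_\xi Lu_\xi-|\nabla u_\xi|^2)$ we get $|\nabla v|^2+|Lv|\le C/\tau$. The chain and product rules then give $|\nabla f_\xi|^2+|Lf_\xi|\le C/\tau$, which implies the last assertion.\eop

\head{Lemma A.6.} {\sl Let $\nu\le B\mu$, $0<b\le1/2$, and let $f_\xi$ be as in Lemma A.5. Under $\mathbb P_\xi$, let $t$ have law $\nu$, and given $t$ let $x$ and $y$ be independent with common mean $bf_\xi(t)$. They are either both normal with variance one, or both $\{-1,1\}$-valued. Put $\overline{\mathbb P}=E\,\mathbb P_\xi$. Then
$$\chi^2\big(E\,\mathbb P_\xi^n,\ \overline{\mathbb P}^n\big)\le\exp(C\alpha n^2b^4/k)-1 .$$}

\pf{Lemma A.6} With respect to the case of mean zero, the conditional density of $(x,y)$ for mean $w$ is $D_w=e^{w(x+y)-w^2}$ or $D_w=(1+wx)(1+wy)$. In both cases $w\mapsto D_w$ is Lipschitz from $[-1/2,1/2]$ into $L^2$. Also $ED_{bf_\xi(t)}\ge1/4$; in the normal case this follows from Jensen's inequality and $Ef_\xi=0$. So $\ell_\xi=d\mathbb P_\xi/d\overline{\mathbb P}-1$ satisfies $E\ell_\xi=0$ and
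$$\|\ell_\xi-\ell_\zeta\|_{L^2(\overline{\mathbb P})}\le Cb\|f_\xi-f_\zeta\|_2,\qquad\|\ell_\zeta\|_{L^2(\overline{\mathbb P})}\le Cb .$$
For fixed $\zeta$, the function $\xi\mapsto\langle\ell_\xi,\ell_\zeta\rangle$ is thus centered, with Lipschitz constant $Cb^2\sqrt{\alpha/k}$. By Gaussian concentration,
$$1+\chi^2=E(1+\langle\ell_\xi,\ell_\zeta\rangle)^n\le E\exp(n\langle\ell_\xi,\ell_\zeta\rangle)\le\exp(C\alpha n^2b^4/k).$$
\eop

\medskip
In the lower bounds we take $p=1$. For larger $p$, add independent standard normal covariates with zero coefficients.

\medskip
\pf{Theorem \ref{asy}.1} \emph{Sufficiency.} Use (\ref{approx}) with $k=\lceil\alpha n\rceil$. By Theorem \ref{asy}.3(ii), $\rho^2\le C_\alpha\Lambda_n^{-s}$. Write $\bX=\mathbf F+\mathbf H$, with entries $\phi_j(t_i)$ and $\eta_{ij}$, and put $\mathbf g=(g(t_i))$ and $\mathbf e=(\varepsilon_i)$. The rank $N$ of $I-Q$ is at most $2k+\#\{i:t_i\notin A\}$. By $H2$ and $H4$,
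$$
E\big(\|Q\mathbf F\|^2+|Q\mathbf g|^2\big)\le Cn\rho^2,\qquad E\|(I-Q)\mathbf H\|^2\le C\,EN\le C(\alpha n+1).
$$
We compute second moments given the $t_i$ for the terms linear in $\mathbf H$, and given the $(\bx_i,t_i)$ for those linear in $\mathbf e$. The term $\mathbf F\T Q\mathbf g$ is bounded by the Cauchy--Schwarz inequality. This gives, uniformly,
\begin{align*}
\bX\T Q(\mathbf g+\mathbf e)&=\mathbf H\T\mathbf e+O_P\big(n\rho^2+\sqrt n\rho+\sqrt{\alpha n+1}\big),\\
\bX\T Q\bX&=\mathbf H\T Q\mathbf H+O_P\big(n\rho^2+\sqrt n\rho\big).
\end{align*}

For (a), take $\alpha=1/(16B)$. Then $\rho^2=O(n^{-1/2})$, and $N\le n/2$ with probability tending to one. Given the $t_i$, the matrix $\mathbf H\T Q\mathbf H$ has mean at least $(n-N)I/B$, and its entries have variance at most $C\|Q\|^2\le Cn$. Hence $(\bX\T Q\bX)^{-1}=O_P(1/n)$ and $\sqrt n(\wb-\bb)=O_P(1)$.

For (b), let $\alpha=\alpha_n\to0$ so slowly that $\sqrt n\rho^2\to0$. Then $\bX\T Q\bX/n=\Sigma+o_P(1)$, and
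$$\sqrt n(\wb-\bb)=\Sigma^{-1}n^{-1/2}\sum_i\bet_i\varepsilon_i+o_P(1).$$
Lyapunov's theorem applies by $H4$ and $H5$.

\emph{Necessity.} Fix $h>0$ and $\alpha$. Take the normal case of Lemma A.6 with $k=n$ and $b^2=h/\sqrt n$. If
\begin{equation}\label{adm}
h/\sqrt n\le c_\alpha\min(1,\Lambda_n^{-s}),
\end{equation}
then every $\mathbb P_\xi$ belongs to $\PP_0(\nu_n)$, with $\beta=0$ and $\phi=g=bf_\xi$.

Put $r=b^2/16$. Under $\mathbb P_*$, let $t$ have law $\nu_n$ and let $(x,y)$ be independent of $t$ and centered normal, with variances $1+r$ and covariance $r$. This law is in $\PP_0(\nu_n)$, with $\phi=g=0$ and coefficient $\beta_*=r/(1+r)$. Its error variances tend to one, and $\sqrt n\beta_*\to h/16$.

Given $t$, the densities of $\overline{\mathbb P}$ and $\mathbb P_*$ are the averages of $D_w$ over $w=bf_\xi(t)$ and over $w\sim N(0,r)$. Let $m_l(t)$ and $m_l^*$ be the moments of these two laws of $w$. Expand $D_w$ in Hermite polynomials of $(x+y)/\sqrt2$. The squared $L^2$ distance between the two averages is then
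$$\sum_{l\ge1}2^l\,(m_l(t)-m_l^*)^2/l!\,.$$
The odd terms vanish. The term $l=2$ vanishes on $\Omega$ and is at most $2b^4$ elsewhere. The remaining terms have sum at most $Cb^8$, since $m_l^2\le b^{2l}$ and $(m_l^*)^2\le l!\,r^l$. As the density of $\overline{\mathbb P}$ is at least $1/4$, we get $\chi^2(\mathbb P_*,\overline{\mathbb P})\le C(\alpha b^4+b^8)$. Tensorizing this bound and using Lemma A.6, we find for the total variation distance
\begin{equation}\label{tv}
\limsup_n\ \mathrm{TV}\big(E\,\mathbb P_\xi^n,\ \mathbb P_*^n\big)\le\big(e^{C\alpha h^2}-1\big)^{1/2}.
\end{equation}

For (a), suppose that $\Lambda_n^s/\sqrt n\to0$ along a subsequence. Given any $h$, choose $\alpha$ so that the right side of (\ref{tv}) is less than $1/2$. Condition (\ref{adm}) holds eventually along the subsequence. Every estimator then errs by at least $\beta_*/2$ with probability at least $1/4$, under $\mathbb P_*$ or under some $\mathbb P_\xi$. Since $h$ is arbitrary, uniform root-$n$ consistency is impossible.

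For (b), suppose that $\Lambda_n^s\le K\sqrt n$ along a subsequence. Choose $\alpha$ so that the right side of (\ref{tv}) is at most $h/100$ for all $h\le1$, and then take $h=\min(1,c_\alpha/K)$. Again (\ref{adm}) holds eventually along the subsequence. If an estimator had the uniform normal limit, the probability of $\{\widehat\beta>0\}$ would tend to $1/2$ under $E\,\mathbb P_\xi^n$. Under $\mathbb P_*^n$ it would tend to $P(N(0,1)\le h/16)\ge1/2+h/50$. This contradicts (\ref{tv}).\eop

\medskip
\pf{Theorem \ref{asy}.2} \emph{Upper bound.} Use (\ref{approx}) with $\alpha=1/(2B)$, so that $\nu(A)\ge1/2$. Let $u,z$ be any of the variables $x_1,\dots,x_p,\ g(t)+\varepsilon$. Their conditional means $m_u,m_z$ given $t$ belong to $\F_s$, and
$$
EU(u,z)=E\big[1_A(t)\cov(u,z|t)\big]+\big\langle(1-\Pi)(1_Am_u),\ (1-\Pi)(1_Am_z)\big\rangle_{L^2(\nu)} .
$$
Hence $EU(\bx,\bx)\ge I/(2B)$ and $|EU(\bx,g+\varepsilon)|\le C\rho^2$.

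The conditional second moments of $u$ and $z$ are bounded. So the linear terms in the Hoeffding decomposition of $U(u,z)$ have variance at most $C/n$. Since $\iint\Pi(t,t')^2d\nu\,d\nu\le2k$, the degenerate term has variance at most $Ck/n^2$. By Chebyshev's inequality, outside an event of probability $C(1/n+k/n^2)$ the matrix $U(\bx,\bx)$ has an inverse of operator norm at most $4B$. In that case $|\widetilde{\bb}-\bb|\le4B\,|U(\bx,g+\varepsilon)|$. The loss is always bounded, so
$$E|\widetilde{\bb}-\bb|^2\le C\min\{1,\ 1/n+k/n^2+\Lambda_k^{-2s}\}.$$
It remains to minimize over $k$.

\emph{Lower bound.} Comparing $\beta=0$ with $\beta=n^{-1/2}$, for $\phi=g=0$ and standard normal errors, gives $\mathcal R_n(\nu)\ge c/n$ for every $\nu$.

Next fix $k$, and let $\alpha$ be a small constant. Let $\nu=\mu(\,\cdot\,|\Omega)\le2\mu$, with $\Omega$ from Lemma A.5. Take the binary case of Lemma A.6 with
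$$b^2=\min(c_\alpha,1/4)\,\min\{1,\ \sqrt k/n,\ \Lambda_k^{-s}\}.$$
Every $\mathbb P_\xi$ is in $\PP(\nu)$ and has $\beta=0$. Under $\overline{\mathbb P}$, the conditional probability of $(x,y)$ given $t$ is $(1+b^2xy/16)/4$. So $\overline{\mathbb P}$ is also in $\PP(\nu)$, with $\phi=g=0$ and $\beta=b^2/16$. For $\alpha$ small enough, depending only on $B$, Lemma A.6 gives $\chi^2\le1$. Hence
$$\mathcal R_n(\nu)\ge c\min\{1,\ k/n^2,\ \Lambda_k^{-2s}\}.$$

Let $k_*$ be the first integer $k\ge1$ with $k/n^2\ge\Lambda_k^{-2s}$. Then $r_n^2\le\min\{1,\ 1/n+2k_*/n^2\}$. If $k_*=1$, the bound $c/n$ suffices. Otherwise the choice $k=k_*-1$ gives the lower bound $c\min\{1,k_*/(2n^2)\}$. Together with $c/n$, this proves the theorem.\eop

\end{document}
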